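# Optimal Rates for Quasar-Convex Optimization under Generalized Smoothness and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-probability theory of gradient clipping for convex $(L_0,L_1)$-smooth problems with heavy-tailed noise now has matching upper and lower bounds. We show that neither convexity nor $(L_0,L_1)$-smoothness is needed for the accelerated rate and the optimal noise term. It suffices that the objective is quasar-convex and that its curvature is at most $H_0+H_1(f-f^*)$. Our method is clipped SGD with momentum, using one stochastic gradient per step and no function values. Its burn-in has order $(H_1R_0^2)^{3/4}$, where $R_0$ bounds the initial distance to a solution. A lower bound for all randomized methods shows that every term of our complexity is optimal at fixed confidence. For convex $(L_0,L_1)$-smooth problems, we also obtain a nearly optimal bound in expectation.

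## 1 Introduction

Gradient clipping limits the damage done by heavy-tailed noise, and it keeps steps short where curvature is high. Chezhegov et al. (2025) analyzed these two effects together. For convex $(L_0,L_1)$-smooth functions and noise with a bounded $\alpha$-th moment, they proved that the best iterate of Clip-SGD has error

$$\tilde{\mathcal O}\left(\frac{L_0R_0^2}{K}+\frac{\max\{1,L_1R_0\}\sigma R_0}{K^{(\alpha-1)/\alpha}}\right)\quad\text{once}\quad K=\tilde\Omega\left(\frac{(L_1R_0)^{2+\alpha}}{\delta}\right),$$

with probability at least $1-\delta$. Later work improved each part of this bound (Table 1). Rudomanov et al. (2026) determined the oracle complexity of the class whenever $\delta$ is at least inverse polynomial.

The hypotheses, however, remain restrictive. The accelerated proofs apply convexity between pairs of iterates, and $(L_0,L_1)$-smoothness excludes narrow valleys with a small gradient along the floor. Even the polynomial $x_1^2+x_2^2+x_1^2x_2^2$ violates both conditions. We therefore ask:

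> *Do acceleration and the optimal heavy-tailed rate survive when both hypotheses are relaxed, and at what price?*

**Our contribution.** We answer this question for $\beta$-quasar-convex functions with gap-dependent curvature. This class contains every convex $(L_0,L_1)$-smooth function with a minimizer, as well as the polynomial above.

- **Upper bound.** With $\ell=\max\{1,\ln(1/\delta)\}$, a computable iterate has error
$$\mathcal O\left(\frac{H_0R_0^2\ell^2}{\beta^2K^2}+\frac{\sigma R_0}{\beta}\Big(\frac{\ell}{K}\Big)^{\frac{\alpha-1}{\alpha}}\right)\quad\text{once}\quad K=\Omega\left(\frac{\ell\,(H_1R_0^2)^{3/4}}{\beta}\right),$$
with probability at least $1-\delta$ (Theorem 1). Compared with Chezhegov et al. (2025), two assumptions are weaker, and both terms and the burn-in improve.
- **Optimality.** At fixed $\delta$, the resulting complexity is optimal in all of $\beta,H_0,H_1,R_0,\sigma,\varepsilon$. The noise term is also optimal in $\delta$ (Theorem 2).
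- **Expectation.** On the original convex class, we reach the lower bound of Rudomanov et al. (2026) in expected error, up to a factor $\sqrt{\ln(e+L_1R_0)}$ in the burn-in (Theorem 3).

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\mathtt{clip}(z,\lambda)=\min\{1,\lambda/\|z\|\}z$. The letters $c,C$ denote positive absolute constants that may change between occurrences. In complexity bounds, constants hidden by $\mathcal O,\Omega,\Theta$ may depend on $\alpha$.

**Problem.** We minimize $f\in C^1(\mathbb R^d)$, which has a minimizer $x^*$ with $\|x_0-x^*\|\le R_0$. We write $F(x)=f(x)-f(x^*)$.

Table 1: Oracle calls needed for error $\varepsilon$ with probability $1-\delta$. Here $P=L_0R_0^2/\varepsilon$, $\rho=\max\{1,L_1R_0\}$ and $N=(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}$. In the last row, $\beta=1$, and $H_0,\sqrt{H_1}$ replace $L_0,L_1$.

| Reference | Objective | Smoothness | Complexity |
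|---|---|---|---|
| Chezhegov et al. (2025) | convex | $(L_0,L_1)$ | $\tilde{\mathcal O}(P+\rho^{2+\alpha}/\delta+\rho^{\alpha/(\alpha-1)}N)$ |
| El Bakkali El Kadi et al. (2026) | convex | $(L_0,L_1)$ | $\tilde{\mathcal O}(P+\rho^2+\rho N)$ |
| El Bakkali El Kadi and Gorbunov (2026) | convex | $(L_0,L_1)$ | $\tilde{\mathcal O}(\sqrt P+\rho^2+N)$ |
| Rudomanov et al. (2026) | convex | $(L_0,L_1)$ | $\Theta(\sqrt P+\rho+N\ell)$ for $\delta\ge1/\m{poly}$ |
| **This work** | **quasar-convex** | $(H_0,H_1)$ | $\mathcal O(\ell(\sqrt P+\rho^{3/2}+N))$, tight for fixed $\delta$ |

**Assumptions.** The first assumption compares a point only with the minimizer.

**Assumption 1** (Quasar-convexity). *For some $\beta\in(0,1]$ and all $x$, $\langle\nabla f(x),x-x^*\rangle\ge\beta F(x)$.*

Convex and star-convex functions satisfy it with $\beta=1$.

**Assumption 2** ($(H_0,H_1)$-smoothness). *For some $H_0,H_1>0$, all $x$, and all $\|h\|\le r:=H_1^{-1/2}$,*

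$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\big(H_0+H_1F(x)\big)\|h\|^2.$$

Increasing $H_1$ preserves this assumption, so we always take $\rho:=R_0/r\ge1$.

Recall that $(L_0,L_1)$-smoothness means $\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\sup_{[x,y]}\|\nabla f\|)\|x-y\|$. It implies Assumption 2 with $H_0=4L_0$ and $H_1=8L_1^2$ (Proposition 1).

**Assumption 3** (Stochastic oracle). *Each call uses a fresh sample $\xi$. For some $\alpha\in(1,2]$ and all $x$,*

$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha.$$

**Method.** The method keeps a point $x_k$, a momentum $v_k$ and a scalar weight $A_k$. We use the convention $r/0=\infty$.

---

**Algorithm 1** Clipped SGD with randomized momentum

**Input:** $x_0$, $v_0=0$, weight $A_0$, learning rate $\gamma$, function $m(\cdot)$.

For $k=0,\dots,K-1$:

1. Set $\tau_k=\min\{1/m(A_k),\,r/\|v_k\|\}$.
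2. Set $t_k=\min\{r,\,\tau_k(R_0+\|v_k\|)\}$ and $\lambda_k=t_k/(A_k\tau_k^2)$.
3. Draw $s_k\sim\mathrm{Exp}(1)$ independently and set $y_k=x_k+\gamma\tau_ks_kv_k$.
4. Set $g_k=\mathtt{clip}(\nabla f(y_k,\xi_k),\lambda_k)$.
5. Set $x_{k+1}=y_k-\gamma A_k\tau_k^2g_k$.
6. Set $v_{k+1}=(1-\gamma\tau_k)v_k-\frac\gamma2A_k\tau_k(1-\tau_k)g_k$.
7. Set $A_{k+1}=A_k\big(1+\gamma\beta\tau_k/4-40\gamma\|g_k\|^2/\lambda_k^2\big)$.

**Output:** $\hat x=x_k$ for an index $k\le K$ that maximizes $A_k$.

---

## 3 Related Work

**Generalized smoothness.** The $(L_0,L_1)$ condition originates with Zhang et al. (2020), and we use the form of Chen et al. (2023). Assumption 2 is a one-sided, first-order form of the Hessian bound studied by Alimisis et al. (2025). For convex functions under that bound, Lobanov (2026) gives accelerated methods and a deterministic lower bound. Lobanov et al. (2026) treat heavy tails using projections and restarts, with a more general noise model than ours.

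**High-probability bounds under heavy tails.** Gorbunov et al. (2020) and Sadiev et al. (2023) developed the analysis of clipping for smooth problems. Our Lemma 2 is a variant of their clipping estimates. El Bakkali El Kadi et al. (2026) sharpened the theorem of Chezhegov et al. (2025). Under their iteration conditions, they also showed that Clip-SGD with fixed parameters must pay a multiplicative $L_1R_0$ in the noise term, up to logarithms. This motivates changing the method.

**Quasar-convex optimization.** Hardt et al. (2018) used Assumption 1 in learning dynamical systems. For Lipschitz gradients, Hinder et al. (2020) obtained acceleration through line search and proved a deterministic lower bound. Wang and Wibisono (2023) removed the line search using the continuized acceleration of Even et al. (2021).

**Ideas we build on.** Our random extrapolation comes from continuized acceleration, in the exponential-scaling form of Zhang and Cutkosky (2024). The dissipation of momentum in our potential is familiar from accelerated flows (Su et al., 2016). Step 7 resembles the second-moment recursion of Adam, and Kovalev (2026) analyzes an AdamW-type method for gap-dependent function classes. Our lower bound starts from a chain like those of Carmon et al. (2021) and Hinder et al. (2020).

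## 4 Main Result

**Theorem 1.** *There are absolute constants $c_0,C>0$ for which the following holds. Suppose Assumptions 1–3 hold, and let $\ell=\max\{1,\ln(1/\delta)\}$. Choose $\Lambda\in[1,2\rho]$ with $\Lambda\ge\ln(1+H_1F(x_0)/H_0)$. The choice $\Lambda=2\rho$ is always admissible. Run Algorithm 1 with*

$$\gamma=\frac{c_0}{\ell},\qquad A_0=\frac{e^{-\Lambda}\rho^2}{H_0},\qquad m(A)=m_0+\sqrt{MA}+\frac{\underline\lambda A}{R_0},$$

*where $m_0=2\rho/\sqrt\Lambda$, $\underline\lambda=\sigma(K/\ell)^{1/\alpha}$ and $M=2H_0+\underline\lambda/r$. If $K\ge C\ell\rho\sqrt\Lambda/\beta$, then with probability at least $1-\delta$,*

$$F(\hat x)\le C\left(\frac{H_0R_0^2\ell^2}{\beta^2K^2}+\frac{\sigma R_0}{\beta}\Big(\frac\ell K\Big)^{\frac{\alpha-1}{\alpha}}\right).$$

*In particular, with no information on $F(x_0)$, error $\varepsilon$ is reached with*

$$K=\mathcal O\left(\ell\left[\frac1\beta\sqrt{\frac{H_0R_0^2}{\varepsilon}}+\frac{\rho^{3/2}}{\beta}+\Big(\frac{\sigma R_0}{\beta\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}\right]\right).\tag{1}$$

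*Proof sketch.* We track a potential $W_k$ that contains $A_kF(x_k)$, two squared norms, and all dissipation accumulated so far. The identity $\mathbb E[\phi(s)-\phi'(s)]=\phi(0)$ for $s\sim\mathrm{Exp}(1)$ replaces convexity between iterates.

The difficulty is that curvature depends on $F$, which we cannot observe. Both the extra curvature and the clipping of a large true gradient cause errors proportional to $A_kF$. Step 7 cancels these errors by shrinking $A_k$, which requires no knowledge of $F$. As a result, $W_k^\ell$ is nearly a supermartingale.

Each shrinkage of $A_k$ and each use of the speed limit in Step 1 is charged to the dissipation. These delays and the nominal growth time of $A_k$ give a burn-in proportional to $\rho^2/m_0+m_0\Lambda$. Our choice of $m_0$ balances the two terms. Appendix B contains the full proof. $\square$

**Theorem 2.** *Let $\rho\ge1$, $\varepsilon\le cH_0R_0^2$ and $\delta\le1/4$. Suppose a randomized method makes at most $K$ calls and achieves error $\varepsilon$ with probability $1-\delta$ on every problem satisfying Assumptions 1–3, in every dimension. Then*

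$$K\ge\frac c\beta\left(\sqrt{\frac{H_0R_0^2}{\varepsilon}}+\rho^{3/2}\right).$$

*If $\sigma R_0\ge256\beta\varepsilon$, then also*

$$K\ge\frac12\Big(\frac{\sigma R_0}{128\beta\varepsilon}\Big)^{\frac\alpha{\alpha-1}}\ln\frac1{2\delta}.$$

The proof is in Appendix C. Together, the theorems show that the bracket in (1) is the oracle complexity at fixed confidence.

## 5 Discussion of the Result

### 5.1 Comparison with Rudomanov et al. (2026)

**Function class.** Their method uses convexity to analyze extrapolation, and gradient norms to estimate curvature. Neither tool is available under our assumptions. For $\beta=1$ and fixed $\delta$, we nevertheless obtain both of their accuracy-dependent terms up to constants.

**Burn-in.** On convex $(L_0,L_1)$-smooth functions, their burn-in $\rho$ is smaller than our $\rho^{3/2}$, and Theorem 1 does not improve their bound there. Theorem 2 shows that the larger exponent is unavoidable on our class, even for star-convex functions and exact gradients. Given a bound on the initial gap, our burn-in exceeds theirs only by $\sqrt\Lambda$, the square root of a logarithm of that bound.

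**Confidence.** Their heavy-tailed upper bound restricts $\delta$, whereas ours holds for every $\delta$. Our factor $\ell$ also multiplies the two deterministic terms. We do not claim that it is necessary there.

### 5.2 In-Expectation Bounds

The gap can be exponential in $L_1R_0$ even within distance $R_0$ of the solution. A direct conversion from high probability to expectation therefore needs $\ell$ of order $L_1R_0$, which multiplies the noise term. Our potential avoids this loss.

**Theorem 3.** *One can compute $\bar x$ with $\mathbb EF(\bar x)\le\varepsilon$ at the following expected cost.*

- *(a) Under Assumptions 1–3, the expected number of calls is bounded by (1) with $\ell=1$.*
- *(b) If $f$ is convex and $(L_0,L_1)$-smooth and Assumption 3 holds, it is*
$$\mathcal O\left(1+\sqrt{\frac{L_0R_0^2}{\varepsilon}}+L_1R_0\sqrt{\ln(e+L_1R_0)}+\Big(\frac{\sigma R_0}{\varepsilon}\Big)^{\frac\alpha{\alpha-1}}\right).$$

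The proof is in Appendix D. Part (b) uses the method of Rudomanov et al. (2026) as a warm start. By Markov's inequality, their lower bound also applies to expected error and expected cost, so only the square-root logarithm can be superfluous.

The earlier in-expectation bounds listed in their paper, due to Kovalev and to Kovalev and Malinovsky, concern $\alpha=2$. Those bounds are not accelerated and have burn-in $(L_1R_0)^4$ and $(L_1R_0)^3$, respectively. They are stated as iteration counts, while Theorem 3 bounds the expected number of calls.

## 6 Conclusion

We determined the fixed-confidence complexity of quasar-convex optimization with gap-dependent curvature and heavy-tailed noise. A single-loop clipped method attains it. Two questions remain open: whether the deterministic terms need the factor $\ell$, and which burn-in exponent in $[1,3/2]$ is correct for star-convex functions that are also $(L_0,L_1)$-smooth.

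# A Auxiliary Facts

**Proposition 1.** *An $(L_0,L_1)$-smooth function with a minimizer and $L_0,L_1>0$ satisfies Assumption 2 with $H_0=4L_0$ and $H_1=8L_1^2$.*

*Proof.* Chen et al. (2023) show that

$$\|\nabla f(x+h)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)e^{L_1\|h\|}\|h\|.$$

For $\|h\|\le1/(2L_1)$, integration gives

$$0\le F(x+h)\le F(x)+\langle\nabla f(x),h\rangle+(L_0+L_1\|\nabla f(x)\|)\|h\|^2.$$

A step of length $1/(2L_1)$ against the gradient yields $L_1\|\nabla f(x)\|\le L_0+4L_1^2F(x)$. Substituting this back proves the claim. $\square$

**Lemma 1.** *Under Assumption 2, for all $x$ and $0<t\le r$,*

$$t\|\nabla f(x)\|\le\tfrac32F(x)+\tfrac12H_0t^2.\tag{2}$$

*Moreover, $\ln(1+H_1F(x_0)/H_0)\le\frac32\rho$.*

*Proof.* Apply Assumption 2 to a step of length $t$ against the gradient, and use $F\ge0$ and $H_1t^2\le1$. With $t=r$, (2) gives $\|\nabla\ln(H_0+H_1F)\|\le3/(2r)$. Integrate this from $x^*$ to $x_0$. $\square$

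**Lemma 2.** *Let $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^\alpha\le\sigma^\alpha$. For fixed $p$, put $g=\mathtt{clip}(p+\zeta,\lambda)$ and $\nu=(\sigma/\lambda)^\alpha$. There is $\theta\in[0,1]$, equal to $1$ when $\|p\|\le\lambda/2$, such that*

$$\mathbb E\|g-\mathtt{clip}(p,\lambda)\|^2\le2\lambda^2\nu,\qquad\|\mathbb Eg-\theta p\|\le2\lambda\nu.$$

*Proof.* Clipping is the projection onto a ball. Hence $\|g-\mathtt{clip}(p,\lambda)\|^2\le\min\{\|\zeta\|,2\lambda\}^2\le(2\lambda)^{2-\alpha}\|\zeta\|^\alpha$, which gives the first bound.

If $\|p\|\le\lambda/2$, then $\|g-p-\zeta\|\le\|\zeta\|\mathbb 1\{\|\zeta\|>\lambda/2\}\le(2/\lambda)^{\alpha-1}\|\zeta\|^\alpha$. This gives the second bound with $\theta=1$.

Otherwise, let $\kappa(z)=\min\{1,\lambda/\|z\|\}$ and $\theta=\mathbb E\kappa(p+\zeta)$. Then $\mathbb Eg-\theta p=\mathbb E[(\kappa(p+\zeta)-\kappa(p))\zeta]$. The function $\kappa$ is $1/\lambda$-Lipschitz with values in $[0,1]$, so the scalar factor has modulus at most $(\|\zeta\|/\lambda)^{\alpha-1}$. $\square$

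# B Missing Proofs

## B.1 Lemmas

Assume $c_0\le1/80$, so that all weights are positive. The constants $C$ in Lemmas 3–5 do not depend on $c_0$. The lemmas of this subsection hold for every $\Lambda\in[1,2\rho]$, regardless of $F(x_0)$.

Fix iteration $k$, condition on the past, and drop the index. A superscript $+$ marks the next iterate. Given the value of $s$, we use the following notation.

| Symbol | Formula |
|---|---|
| $a,\ \eta$ | $A\tau,\ A\tau^2$ |
| $p,\ F,\ u$ | $\nabla f(y),\ F(y),\ y+v-x^*$ |
| $\chi,\ \mu$ | $\Vert g\Vert^2/\lambda^2,\ \beta\tau/4-40\chi$ |
| $\nu$ | $(\sigma/\lambda)^\alpha$ |

The dissipation and the potential are

$$Q=\tau\|v\|^2+a^2\|g\|^2+a^2\|p\|\|g\|+(\beta\tau+\chi)AF,$$

$$W_k=R_0^2+A_kF(x_k)+\tfrac12\|x_k+v_k-x^*\|^2+\tfrac12\|v_k\|^2+\frac\gamma{24}\sum_{j<k}Q_j.$$

Let $W=W(s)$ be $W_k$ with $x$ replaced by $y=x+\gamma\tau sv$. Then $W(0)=W_k$ and

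$$W'=\gamma\big(a\langle p,v\rangle+\tau\langle u,v\rangle\big).\tag{3}$$

Since $m_0\ge1$, Steps 1 and 2 give $\tau\le1$, $\eta\le1/M$, $a\underline\lambda\le R_0$ and $\tau\|v\|\le t$. Moreover, $\lambda=t/\eta=\min\{r/\eta,(R_0+\|v\|)/a\}$. Therefore

$$\lambda\ge\max\{\underline\lambda,\,2H_0t\},\qquad\nu\le\ell/K,\qquad a^2\lambda^2\le(R_0+\|v\|)^2\le3W.\tag{4}$$

We also have $AH_0t^2=\eta H_0a^2\lambda^2\le\frac32W$, so (2) gives

$$a\|p\|\|v\|\le At\|p\|=a^2\lambda\|p\|\le3W.\tag{5}$$

In particular, $Q\le10W$ and $|W'|\le4\gamma W$.

**Lemma 3** (Descent lemma). *Define $w=\frac{a+\eta}2(y-x^*)+av$ and*

$$X=\mu AF-\langle g,a^2p+w\rangle-\tau\langle u,v\rangle-\tau\|v\|^2.$$

*Then $W^+\le W+\gamma X+\gamma Q/24+43\gamma^2Q$ and $|X|\le C\sqrt{WQ}$.*

*Proof.* Put $b_\pm=(a\pm\eta)/2\in[0,a]$. Then $w=b_+u+b_-v$, and the updates read

$$x^++v^+-x^*=u-\gamma(\tau v+b_+g),\qquad v^+=v-\gamma(\tau v+b_-g).$$

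Thus the two squared-norm terms of the potential increase by at most

$$-\gamma\big(\tau\langle u,v\rangle+\tau\|v\|^2+\langle g,w\rangle\big)+2\gamma^2Q.$$

Next, $\eta\|g\|\le r\sqrt\chi$, $\eta H_0\le1/2$ and $A\eta=a^2$. Assumption 2 therefore gives

$$AF(x^+)\le AF-\gamma a^2\langle p,g\rangle+\gamma^2\big(\tfrac14a^2\|g\|^2+\tfrac12\chi AF\big).$$

Multiply by $A^+/A=1+\gamma\mu\in[1/2,2]$ and use $|\mu|\le40$ to obtain

$$A^+F(x^+)\le AF+\gamma\big(\mu AF-a^2\langle p,g\rangle\big)+41\gamma^2Q.$$

Adding the estimates proves the first claim.

Since $\|w\|\le a(\|u\|+\|v\|)\le2a\sqrt W$, we have $|X|\le40Q+4\sqrt{WQ}$. The second claim follows from $Q\le10W$. $\square$

**Lemma 4** (Small and large gradients). *For every $s\ge0$,*

$$W'/\gamma+\mathbb E_\xi X\le-\tfrac1{12}\mathbb E_\xi Q+C\nu W.$$

*Proof.* Take $\theta$ from Lemma 2. By (4) and (5), replacing $\mathbb E_\xi g$ with $\theta p$ costs at most $2\lambda\nu(a^2\|p\|+\|w\|)\le13\nu W$. Now use (3), Assumption 1 and $b_+\ge a/2$. The left-hand side of the lemma is at most $Y+13\nu W$, where

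$$Y=\Big(\mathbb E_\xi\mu-\frac{\theta\beta\tau}2\Big)AF-\theta a^2\|p\|^2+(1-\theta)a\langle p,v\rangle-\tau\|v\|^2.$$

**Case 1:** $\|p\|\le\lambda/2$. Here $\theta=1$, so

$$Y=-(\beta\tau/4+40\,\mathbb E_\xi\chi)AF-a^2\|p\|^2-\tau\|v\|^2.$$

Lemma 2 gives $\mathbb E_\xi\|g\|^2\le2\|p\|^2+4\lambda^2\nu$. Together with (4), this yields

$$\mathbb E_\xi Q\le\tau\|v\|^2+\tfrac72a^2\|p\|^2+(\beta\tau+\mathbb E_\xi\chi)AF+18\nu W.$$

Hence $Y\le-\frac14\mathbb E_\xi Q+5\nu W$.

**Case 2:** $\|p\|>\lambda/2$. By (4), $\|p\|>H_0t$, so (2) gives $t\|p\|\le3F$. Then (5) yields

$$a\|p\|\|v\|\le a^2\lambda\|p\|\le3AF.$$

Since $\|\mathtt{clip}(p,\lambda)\|\ge\lambda/2$, Lemma 2 gives $\mathbb E_\xi\chi\ge\frac18-2\nu$. Consequently,

$$Y\le\big(\tfrac14-5+80\nu+3\big)AF-\tau\|v\|^2\le-AF-\tau\|v\|^2+80\nu W.$$

Finally, $\|g\|\le\lambda<2\|p\|$ implies $Q\le\tau\|v\|^2+11AF$. Thus $Y\le-\frac1{11}\mathbb E_\xi Q+80\nu W$. $\square$

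**Lemma 5** (Moments). *If $c_0$ is a sufficiently small absolute constant, then $(1+2\ell/K)^{-k}W_k^\ell$ is a supermartingale.*

*Proof.* Put $Z=(\gamma X+\gamma Q/24+43\gamma^2Q)/W$. Lemma 3 gives $W^+\le We^Z$ and $|Z|\le C\gamma\sqrt{Q/W}$.

Since $\ell\gamma=c_0$ and $Q\le10W$, a small $c_0$ ensures $|\ell Z|\le1$. Hence $e^{\ell Z}\le1+\ell Z+\ell^2Z^2$. By Lemma 4, and again for small $c_0$,

$$\mathbb E_\xi[Z+\ell Z^2]\le-\frac{W'}W-\Big(\frac1{24}-Cc_0\Big)\frac{\gamma\,\mathbb E_\xi Q}W+C\gamma\nu\le-\frac{W'}W+\frac\nu\ell.$$

With $\phi(s)=W(s)^\ell$, we obtain $\mathbb E_\xi(W^+)^\ell\le(1+\nu)\phi(s)-\phi'(s)$.

The bound $|W'|\le4\gamma W$ gives $|\phi'|\le\phi/2$, and so $\phi(s)\le\phi(0)e^{s/2}$. Therefore

$$\int_0^\infty(\phi-\phi')e^{-s}\,ds=\phi(0),\qquad\int_0^\infty\phi e^{-s}\,ds\le2\phi(0).$$

The number $\nu\le\ell/K$ does not depend on $s$. Averaging over $s$ completes the proof. $\square$

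From now on, $c_0$ is fixed.

**Lemma 6** (Growth of the weights). *Let $\hat A=\max_{k\le K}A_k$ and $J=\beta K/\ell$. On every trajectory with $W_K\le51R_0^2$,*

$$J\le C_1\big(\rho\sqrt\Lambda+\sqrt{M\hat A}+\underline\lambda\hat A/R_0\big),$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Let $G(A)=m_0\ln A+2\sqrt{MA}+\underline\lambda A/R_0$. As a function of $\ln A$, it is increasing and convex, with derivative $m(A)$. Using $\ln(1+z)\ge z-|z|/2$ for $|z|\le1/2$, we get

$$G(A^+)-G(A)\ge m(A)\ln(1+\gamma\mu)\ge\gamma m(A)(\beta\tau/8-60\chi).$$

If $\tau<1/m(A)$, then $\tau=r/\|v\|$ and $Q\ge r^2/\tau\ge m_0r^2$. In every case, therefore,

$$m(A)\tau\ge1-\frac Q{m_0r^2}.$$

Also, $a\lambda\ge\min\{r/\tau,R_0\}$ and $m(A)\tau^2\le1/m_0$. Hence

$$m(A)\chi\le\frac{m(A)Q}{a^2\lambda^2}\le Q\left(\frac1{m_0r^2}+\frac{m(\hat A)}{R_0^2}\right).$$

Sum over $k<K$ and use $\gamma\sum_{k<K}Q_k\le24W_K\le CR_0^2$:

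$$\frac{\gamma\beta K}8\le G(\hat A)-G(A_0)+C\left(\frac{\rho^2}{m_0}+m(\hat A)\right).$$

Both $m_0$ and $\rho^2/m_0$ are at most $2\rho\sqrt\Lambda$. Finally,

$$m_0\ln\frac{\hat A}{A_0}=m_0\Big(\Lambda+2\ln\frac{\sqrt{H_0\hat A}}\rho\Big)\le2\rho\sqrt\Lambda+4\sqrt{H_0\hat A}.$$

Since $H_0\le M$ and $\gamma\beta K=c_0J$, the claim follows. $\square$

## B.2 Proof of Theorem 1

Lemma 1 shows that $\Lambda=2\rho$ is admissible. For any admissible $\Lambda$, we have $A_0F(x_0)\le R_0^2$, so $W_0\le\frac52R_0^2$.

Apply the maximal inequality for nonnegative supermartingales to Lemma 5, and use $(1+2\ell/K)^K\le e^{2\ell}$. With probability at least $1-e^{-\ell}\ge1-\delta$,

$$\max_{k\le K}W_k\le e^3W_0\le51R_0^2.$$

On this event, $F(\hat x)\le51R_0^2/\hat A$.

Suppose $J\ge2C_1\rho\sqrt\Lambda$. By Lemma 6, at least one of $\sqrt{M\hat A}$ and $\underline\lambda\hat A/R_0$ is at least $J/(4C_1)$. Since $MR_0^2=2H_0R_0^2+\underline\lambda R_0\rho$ and $\rho\le J$,

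$$\frac{R_0^2}{\hat A}\le C\left(\frac{H_0R_0^2}{J^2}+\frac{\underline\lambda R_0}J\right).\tag{6}$$

Substituting the definitions of $J$ and $\underline\lambda$ proves the theorem. $\square$

# C Proof of Theorem 2

Take $x_0=0$. Parts 1–4 use exact gradients.

**Part 1: A chain.** Let $\Upsilon$ be the even function with $\Upsilon(0)=0$ and $\Upsilon'(z)=\min\{z,(\frac12-z)_+\}$ for $z\ge0$. Its derivative is $1$-Lipschitz. It equals $z^2/2$ for $|z|\le1/4$ and $1/16$ for $|z|\ge1/2$.

Choose an integer $n$ and a number $B$ with $1\le B\le(8\beta n)^{2/3}$. Set

$$\omega=\frac{8\beta n}B\ge\sqrt B,\qquad b^2=128\beta\omega,\qquad\iota^2=\frac1{128\omega n},\qquad D=b\sqrt n=4\omega\sqrt B.$$

For an injection $\pi:[n]\to[d]$, let $x^*=b\sum_ie_{\pi(i)}$, so that $\|x^*\|=D$. Put $z_0=0$ and $z_i=1-\langle x,e_{\pi(i)}\rangle/b$, and define

$$q=b^2\sum_{i=1}^n(|z_i-z_{i-1}|-\iota)_+^2,\qquad S=\frac{b^2}{\omega^2}\sum_{i=1}^n\Upsilon(z_i).$$

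Then $0\le S\le B$, $\|\nabla S\|^2\le B/\omega^2\le1$ and $q\le4\|x-x^*\|^2$. The gradients of $q$ and $S$ are $8$-Lipschitz and $1$-Lipschitz, respectively.

Write $\partial h=\langle\nabla h(x),x-x^*\rangle$. We claim that

$$\partial S\ge0,\qquad\partial q+\partial S\ge q+\beta\min\{1,S\}.\tag{7}$$

The $z_i$ are linear in $x-x^*$. Hence $\partial q\ge2q$ and $\partial S=(b/\omega)^2\sum_iz_i\Upsilon'(z_i)\ge0$.

If all $|z_i|\le1/4$, then $\partial S=2S$ and (7) holds. Otherwise, let $j$ be the first index with $|z_j|>1/4$. Telescoping $z_i^2-z_{i-1}^2$ and applying Young's inequality gives

$$\frac1{16}<z_j^2\le2\omega\sum_{i\le j}(z_i-z_{i-1})^2+\frac1\omega\sum_{i<j}z_i^2\le\frac{4\omega}{b^2}(q+\partial S)+\frac1{32}.$$

Thus $q+\partial S\ge\beta$, which proves (7).

**Part 2: Distant points.** Let $\psi(x)=\psi_0(\|x\|/D)$, where $\psi_0$ is a fixed smooth nonincreasing function equal to $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Put

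$$\tilde q=\psi q+8(1-\psi)\|x\|^2,\qquad\tilde S=\psi S+(1-\psi)B.$$

For $\|x\|\ge4D$, we have $\partial\psi\le0$, $q\le8\|x\|^2$ and $\partial(8\|x\|^2)\ge12\|x\|^2\ge8\|x\|^2+B$. Hence $\partial\tilde S\ge0$ everywhere, and

$$\partial\tilde q+\partial\tilde S\ge\tilde q+\beta\psi\min\{1,S\}+(1-\psi)B\ge\tilde q+\beta\min\{1,\tilde S\}.\tag{8}$$

The last step follows by considering $S\le1$ and $S>1$ separately.

We have $\|\nabla\psi\|\le C/D$, $\|\nabla^2\psi\|\le C/D^2$ and $D\ge4B$. By the product rule, $\nabla\tilde q$ and $\nabla\tilde S$ are $C$-Lipschitz, and $\|\nabla\tilde S\|\le C$.

**Part 3: One coordinate per query.** Let $f$ be a fixed smooth function of $(\tilde q,\tilde S)$. Draw $\pi$ uniformly, and suppose $K\le n/2$. Treat the output as query $K+1$.

Let $f_k$ be obtained from $f$ by setting $z_i=1$ for all $i>k$. Call query $k$ *typical* if its norm exceeds $5D$, or if its coordinates $\pi(k),\dots,\pi(n)$ all have modulus below $b\iota/2$. Near a typical query, $f=f_k$.

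Simulate the method by answering query $k$ with $\nabla f_k$. That query depends only on the method's randomness and $\pi(1),\dots,\pi(k-1)$. A point of norm at most $5D$ has at most $100n/\iota^2$ coordinates of modulus at least $b\iota/2$. The probability of any atypical query is therefore at most

$$\frac{100(K+1)n^2}{\iota^2(d-n)},$$

which is below $1/2$ for large $d$.

When all queries are typical, the simulation agrees with the real run. Its output then satisfies $\tilde S\ge B(n-K)/n\ge B/2$. For some fixed $\pi$, this happens with probability at least $1/2$.

**Part 4: The deterministic terms.** First take $B=1$, so that $D=32\beta n$, and let $f=\tilde q+\tilde S$. By (8), $f$ is $\beta$-quasar-convex. Its gradient is $C_2$-Lipschitz for an absolute constant $C_2\ge1$. The rescaled function

$$\hat f(x)=\frac{H_0R_0^2}{C_2D^2}\,f\Big(\frac{Dx}{R_0}\Big)\tag{9}$$

is $H_0$-smooth and has a minimizer at distance $R_0$.

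By Part 3, the error after $K\le n/2$ calls is at least $H_0R_0^2/(2C_2D^2)$ with probability at least $1/2$. This exceeds $\varepsilon$ for $n=\lfloor c\beta^{-1}\sqrt{H_0R_0^2/\varepsilon}\rfloor$. The requirement $8\beta n\ge1$ holds when $H_0R_0^2/\varepsilon$ exceeds an absolute constant. This proves the first term.

Next take $B=(8\beta n)^{2/3}$, so that $D=4B$, and let

$$f=(1+\tilde q)e^{\tilde S}-1.$$

By (8) and $\partial\tilde S\ge0$,

$$\partial f\ge e^{\tilde S}(\partial\tilde q+\partial\tilde S)\ge\beta e^{\tilde S}(\tilde q+1-e^{-\tilde S})=\beta f.$$

Since $\tilde q\ge0$ has a $C$-Lipschitz gradient, $\|\nabla\tilde q\|^2\le C\tilde q$. Thus the gradient of $\ln(1+f)=\ln(1+\tilde q)+\tilde S$ is bounded and Lipschitz, with absolute constants. Consequently,

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+C(1+f(x))\|h\|^2\qquad(\|h\|\le1).$$

After enlarging $C_2$, the function (9) satisfies Assumptions 1 and 2 whenever $C_2D^2\le\rho^2$. Take the largest $n$ with this property. If $\rho$ exceeds an absolute constant, then $B\ge1$ and $n\ge c\rho^{3/2}/\beta$.

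By Part 3, the error after $K\le n/2$ calls is, with probability at least $1/2$, at least

$$\frac{H_0R_0^2}{16C_2B^2}\big(e^{B/2}-1\big)\ge\frac{H_0R_0^2}{128C_2}>\varepsilon.$$

This proves the second term for large $\rho$. For bounded $\rho$, it follows from the first term.

**Part 5: The noise term.** We use the classical erasure argument. Let $h(0)=0$, $h'(z)=\min\{z,1\}$ and $\varphi=\Upsilon+\beta h$ on $[0,\infty)$. Then $zh'-h=\frac12\min\{z^2,1\}\ge\Upsilon$, which gives $z\varphi'\ge\beta\varphi$.

Take $d=2(K+1)$ and $x^*=R_0e_j$, with $j$ uniform in $[d]$. Define

$$f(x)=32\varepsilon\,\varphi(2\|x-x^*\|/R_0).$$

This function is $\beta$-quasar-convex, and its gradient is Lipschitz with constant $256\varepsilon/R_0^2\le H_0$. Outside the open ball of radius $R_0/2$ about $x^*$, it satisfies $f\ge2\varepsilon$ and $\|\nabla f\|=\Gamma:=64\beta\varepsilon/R_0$.

Set $\varpi=(2\Gamma/\sigma)^{\alpha/(\alpha-1)}\le1/2$. Inside the ball, let the oracle be exact. Outside it, return $\nabla f/\varpi$ with probability $\varpi$, and $0$ otherwise. This oracle is unbiased, and its central $\alpha$-th moment is at most $2\Gamma^\alpha\varpi^{1-\alpha}\le\sigma^\alpha$.

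The $d$ possible balls are disjoint. If the method receives only zeros, its queries and output meet at most $K+1$ of them, independently of $j$. It therefore fails with probability at least $\frac12(1-\varpi)^K\ge\frac12e^{-2\varpi K}$. Requiring this to be at most $\delta$ proves the bound. $\square$

# D Proof of Theorem 3

It suffices to obtain expected error $C\varepsilon$ and then rescale $\varepsilon$.

**(a)** A trial runs Algorithm 1 with $\ell=1$. Choose $K$ to satisfy the burn-in condition and to make the right-hand side of (6) at most $\varepsilon$. The trial succeeds if some $A_k\ge R_0^2/\varepsilon$, and it then returns the first such iterate $x_T$.

For admissible $\Lambda$, Appendix B.2 shows that success has probability at least $1-1/e$. For every $\Lambda\in[1,2\rho]$, Lemma 5 and optional stopping give

$$\mathbb E[F(x_T)\mathbb 1_{\rm success}]\le e^2\varepsilon W_0/R_0^2.\tag{10}$$

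Use $\Lambda=2\rho$ and repeat independent trials until one succeeds. The expected cost is at most $2K$. The expected error is the left-hand side of (10) divided by the success probability, which is at most $C\varepsilon$.

**(b)** Let

$$K_*=1+\sqrt{L_0R_0^2/\varepsilon}+L_1R_0+(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)}.$$

Keeping $K_*$ fixed, increase $L_0$ to $4\varepsilon K_*^2/R_0^2$ and $L_1$ to $\max\{L_1,1/R_0\}$. Take $H_0,H_1$ from Proposition 1. We have $L_1R_0\le K_*$ and $\sigma R_0\le\varepsilon K_*$.

We use Theorem 5.2 of Rudomanov et al. (2026) with $\delta=1/4$. For a convex $(L_0,L_1)$-smooth function with a minimizer within distance $R_0$, under Assumption 3 and $4\varepsilon\le L_0R_0^2$, it gives error $\varepsilon$ with probability at least $3/4$. The cost is $\mathcal O(1+\sqrt{L_0R_0^2/\varepsilon}+L_1R_0+(\sigma R_0/\varepsilon)^{\alpha/(\alpha-1)})$ calls. A trial now has three steps.

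*Step 1: Warm start.* Apply that result to $\tilde f=f+\frac\kappa2\|\cdot-x_0\|^2$, where $\kappa=\varepsilon/R_0^2$. The minimizer of $\tilde f$ lies within $R_0$ of $x_0$. Strong convexity gives $\kappa\|x-x_0\|\le\|\nabla\tilde f(x)\|+\kappa R_0$, so $\|\nabla f\|\le2\|\nabla\tilde f\|+\kappa R_0$. Thus $\tilde f$ is $(L_0+\kappa(1+L_1R_0),2L_1)$-smooth.

After $\mathcal O(K_*)$ calls, we obtain a point $x'$. With probability at least $3/4$, it satisfies $\tilde f(x')\le\tilde f(x^*)+\varepsilon$, and hence

$$F(x')\le2\varepsilon,\qquad\|x'-x_0\|\le2R_0.\tag{11}$$

*Step 2: Test.* Draw one stochastic gradient $g'$ at $x'$. Abort the trial unless $\|x'-x_0\|\le2R_0$ and $\|g'\|\le14\varepsilon K_*/R_0$.

Under (11), inequality (2) with $t=R_0/(3K_*)$ gives $\|\nabla f(x')\|\le12\varepsilon K_*/R_0$. By Markov's inequality, the test then passes with probability at least $1/2$. Whether or not (11) holds, convexity gives

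$$\mathbb E[F(x')\mathbb 1_{\rm pass}]\le3R_0\big(14\varepsilon K_*/R_0+\sigma\big)\le45\varepsilon K_*.$$

*Step 3: Final run.* Run the trial of part (a) from $x'$, with radius $3R_0$, $\rho=3R_0\sqrt{H_1}\le9K_*$ and $\Lambda=\ln(e\rho)$. This takes $\mathcal O(K_*+\rho\sqrt\Lambda)$ calls.

Here $A_0\le\rho/H_0\le R_0^2/(\varepsilon K_*)$, so $\mathbb E[W_0\mathbb 1_{\rm pass}]\le CR_0^2$. By (10), the whole trial satisfies $\mathbb E[F(x_T)\mathbb 1_{\rm success}]\le C\varepsilon$.

Under (11), we have $H_1F(x')/H_0\le1$, so $\Lambda$ is admissible. The whole trial therefore succeeds with probability at least $\frac38(1-1/e)$. Repeating it until success proves the claim. $\square$
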